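# Bilinear Random Projections for Optimal Locality-Sensitive Hashing of Matrix Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive hashing (LSH) is well understood for $\ell_p$ distances between vectors, but not for matrix distances that depend on singular values, such as the nuclear norm. Bilinear random projections were introduced as a cheap substitute for one large projection, and their sensitivity to singular values has been treated as an error. We show that this sensitivity leads to optimal hashing.

For every unitarily invariant norm on $d\times d$ matrices, we determine, up to a constant factor, the best approximation achievable by any data-independent LSH whose far pairs collide with probability $e^{-s}$. For $s\le d$, a mixture of bilinear hashes attains it. The answer is $\Theta(\max\{1,\sqrt{d/s}\})$ for the nuclear norm and $\Theta(\min\{\sqrt d,d/\sqrt s\})$ for the operator norm.

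For Schatten-$p$ distances with $0<p<2$, a bilinear hash attains the exponent $1/c^p$ when $d\ll s\ll d^2$, and no hash does better. This gives $c$-approximate near neighbor search with query time $\mathrm{poly}(d)\,n^{1/c^p+o(1)}$, for every $c>1$, on $n$ matrices of rank $o(\log n)$.

## 1. Introduction

Approximate near neighbor search asks for a database item within distance $c$ of a query, given that some item lies within distance 1. The standard tool in high dimension is LSH [12]. If near pairs collide with probability $n^{-\rho}$ and far pairs with probability $1/n$, then about $n^\rho$ hash tables suffice for $n$ items.

Many data are matrices, including image descriptors, covariances and projections onto subspaces. Their natural distances are the unitarily invariant norms, which depend only on the singular values of $X-Y$. A Euclidean hash applied to the flattened matrix sees only the Frobenius norm, and it loses a factor $\sqrt d$ for the nuclear norm.

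Bilinear hashing [11] instead quantizes $W^\top XV$. Kim and Choi [13] found that the associated kernel is a determinant rather than a Gaussian, and that bits sharing a projection vector are correlated. They bounded both effects and asked whether bilinear projection brings a gain or a loss relative to one large projection.

We compare bilinear hashing with *all* data-independent hashing, under *all* unitarily invariant norms. There are two questions:

- Which matrix norms admit LSH, and with what approximation and exponent?
- Can any other hash family outperform bilinear projections?

Theorem 3 answers the first question for every such norm, up to a constant in the approximation. Theorem 2 gives the exact exponent for Schatten norms. For the second question, Theorems 1 and 3 show that essentially none can when $\log n\le d$. Compared with Euclidean hashing, the gain for the nuclear norm is a factor of order $\sqrt{\min\{d,\log n\}}$.

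## 2. Related Work

This section fixes notation and reviews LSH for vectors, results for matrix norms, and bilinear hashing.

### 2.1. LSH: Vectors

A *hash family* is a jointly measurable random map $h$ into a countable set. It is *$(c,p_1,p_2)$-sensitive* for a norm $N$ if

$$N(X-Y)\le1\Rightarrow \mathbb P[h(X)=h(Y)]\ge p_1,\qquad N(X-Y)\ge c\Rightarrow \mathbb P[h(X)=h(Y)]\le p_2 .$$

We write $p_2=e^{-s}$ and $p_1=e^{-\rho s}$, so that $s=\log n$ in applications. For $\ell_p$ with $1\le p\le2$, the exponent $\rho=c^{-p}+o(1)$ is achievable [3, 12, 17] and optimal in high dimension [18].

We use *consistent sampling* [8, 14]. Given a density $f$ on $\mathbb R^D$, draw a unit-rate Poisson process of points $(z,y,t)\in\mathbb R^D\times\mathbb R_+^2$. Hash $x$ to the index of the point of least $t$ with $y<f(z-x)$. Then $x$ and $x'$ collide with probability

$$\frac{\omega}{2-\omega}\in[\omega/2,\omega],\qquad \omega=\int\min\{f(z-x),f(z-x')\}\,dz. \tag{1}$$

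### 2.2. LSH: Matrix Norms

Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X\in\mathbb R^{d\times d}$. The Schatten norm $\|X\|_p$ is their $\ell_p$ norm, and $\|X\|$ is the operator norm. A norm $N$ is *unitarily invariant* if it depends only on the singular values.

For a vector $x$ we put $N(x)=N(\operatorname{diag}x)$, padding with zeros, and $\mathbf 1_k$ denotes $k$ ones. The value $N(x)$ is monotone in each $|x_j|$. For $x_1\ge\dots\ge x_q\ge0$ and $k\le q$, averaging over permutations gives

$$N(x_1,\dots,x_k)\ge\frac kqN(x),\qquad N(x)\ge\frac{x_1+\dots+x_k}{k}N(\mathbf 1_k). \tag{2}$$

A family is sensitive *at rank $r$* if the two conditions are required only when $\operatorname{rank}(X-Y)\le r$. For a scalar function $F$ we abbreviate $F[x]=\sum_jF(x_j)$.

Andoni, Krauthgamer and Razenshteyn [4] proved that a $b$-bit sketch approximating the nuclear norm within $c$ needs $bc=\Omega(\sqrt d/\log d)$. This rules out good LSH with constant $p_1,p_2$. It says little for large $s$, because the direct conversion of a hash into a sketch has size exponential in $s$.

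Data-dependent methods [5, 6, 15] give query time $\mathrm{poly}(d)\,n^\varepsilon$ with $c=O(\varepsilon^{-2/p})$ for $1\le p\le2$. They need no rank assumption, but their exponent is $O(c^{-p/2})$, and $c$ must exceed a constant.

### 2.3. Hashing with Bilinear Projections

For independent standard Gaussian vectors $w,v$, Kim and Choi [13, Lemma 1] computed

$$\mathbb E\,e^{\mathrm i\,w^\top\Delta v}=\mathbb E\,e^{-|\Delta v|^2/2}=\prod_j\big(1+\sigma_j(\Delta)^2\big)^{-1/2}=:\kappa_b(\Delta). \tag{3}$$

Products of such determinants also appear in the classification of infinite rotation-invariant random matrices [2, 19]. Lemma 2 below is a finite-dimensional counterpart, combined with averaging over translations as in [1].

We borrow three further ideas. The weights $i^{-1/p}$ in Theorem 2 echo the series representation of stable laws [16], and its lower bound adapts the convexity argument of [18]. The role of Orlicz functions parallels the theory of symmetric subspaces of $L_1$ [7].

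## 3. Analysis of Weighted Bilinear Projections

For weights $a\in[0,\infty)^k$, consider

$$h_a(X)=g\big(XV\operatorname{diag}(a)\big), \tag{4}$$

where $V\in\mathbb R^{d\times k}$ is standard Gaussian and $g$ is consistent sampling for $\mathcal N(0,I/4)$. Unlike [13], we weight the columns and quantize the entries jointly.

We omit the left projection from (4) because it only reduces dimension. If $W\in\mathbb R^{d\times k_w}$ is standard Gaussian and $\varepsilon\le1/2$, then $W^\top/\sqrt{k_w}$ preserves the Frobenius norm of a fixed matrix within $1\pm\varepsilon$, except with probability $2e^{-k_w\varepsilon^2/8}$. The collision probability of $g$ decreases with distance. Hence using $W^\top XV\operatorname{diag}(a)/\sqrt{k_w}$ with $k_w=O(s/\varepsilon^2)$ costs a factor $1+O(\varepsilon)$ in $c$ and an additive $e^{-4s}$ in the probabilities. We call $h_a$ a *bilinear hash*.

### 3.1. Collision Probabilities

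Define

$$\psi_a(u)=\tfrac12\sum_i\log(1+a_i^2u^2).$$

This function is nondecreasing, and $\psi_a(u)/u^2$ is nonincreasing.

**Lemma 1.** *Let $\Delta=X-Y$ and $\Psi=\psi_a[\sigma(\Delta)]$. Then*

$$\frac{e^{-\Psi}}{3+3\sqrt{2\Psi}}\le\mathbb P[h_a(X)=h_a(Y)]\le e^{-\Psi}.$$

*Proof.* Put $t=\|\Delta V\operatorname{diag}(a)\|_2$. Given $V$, the overlap in (1) is $2\Phi(-t)$, where $\Phi$ is the normal distribution function. So the conditional collision probability lies between $e^{-t^2/2}/(3+3t)$ and $e^{-t^2/2}$.

*Upper bound:* By (3), $\mathbb Ee^{-t^2/2}=\prod_i\kappa_b(a_i\Delta)=e^{-\Psi}$.

*Lower bound:* Tilt the law of $V$ by the density $e^{\Psi-t^2/2}$. Column $i$ then has covariance $(I+a_i^2\Delta^\top\Delta)^{-1}$, so the tilted mean of $t^2$ is
$$\sum_{i,j}\frac{a_i^2\sigma_j^2}{1+a_i^2\sigma_j^2}\le2\Psi.$$
Apply Jensen's inequality to $1/(3+3t)$. ∎

We now use (3) a second time, with a frequency in place of the data, to show that these kernels govern every hash family. For $x\in\mathbb R_+^q$, let

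$$Z_x=G\operatorname{diag}(x)G'^\top,$$

where $G,G'\in\mathbb R^{d\times q}$ have independent $\mathcal N(0,1/d)$ entries.

**Lemma 2.** *Let $h$ be any $(c,p_1,p_2)$-sensitive family at rank $r$, for a norm or Schatten quasi-norm $N$. There is a probability measure $\nu$ on $[0,\infty)^d$ such that $K(x)=\int e^{-\psi_a[x]}d\nu(a)$ satisfies, for all $x$ with at most $r$ entries,*

$$\tfrac12p_1\,\mathbb P[N(Z_x)\le1]\le K(x)\le p_2+\mathbb P[N(Z_x)<c].$$

*Proof.* Take a cube $Q\subset\mathbb R^{d\times d}$ so large that $|Q\cap(Q-\Delta)|\ge|Q|/2$ whenever $N(\Delta)\le1$. Set

$$\chi(\Delta)=\frac1{|Q|}\int_{Q\cap(Q-\Delta)}\mathbb P[h(X)=h(X+\Delta)]\,dX=\frac1{|Q|}\,\mathbb E\sum_B|B\cap(B-\Delta)|,$$

where $B$ ranges over the buckets of $h$ inside $Q$. Then $0\le\chi\le1$. At rank at most $r$, we have $\chi\ge p_1/2$ on near differences and $\chi\le p_2$ on far ones.

By Plancherel's theorem, $\Delta\mapsto|B\cap(B-\Delta)|$ is the Fourier transform of a nonnegative function of mass $|B|$. Hence $\chi(\Delta)=\mathbb Ee^{\mathrm i\langle\xi,\Delta\rangle}$ for some random matrix $\xi$.

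Condition on $\xi$ and apply (3) to each pair of corresponding columns of $G,G'$. This gives
$$\mathbb E\chi(Z_x)=\mathbb E\prod_j\kappa_b(x_j\xi/d).$$
The right side is $K(x)$ when $\nu$ is the law of $\sigma(\xi)/d$. ∎

The singular values of $Z_x$ are close to $x$. If we allow a few exceptions, the failure probability falls far below $e^{-d}$.

**Lemma 3.** *Let $x\in\mathbb R_+^q$ be nonincreasing, with $x_j=0$ for $j>q$. Let $0<\varepsilon\le1/2$ and $1\le q\le\varepsilon^2d/32$.*

1. *With probability at least $1/2$, $\sigma_j(Z_x)\le(1+\varepsilon)^2x_j$ for all $j$. With $9$ in place of $(1+\varepsilon)^2$, this holds for all $q\le d$ when $d\ge3$.*
2. *For each integer $l\ge0$, with probability at least $1-2e^{-(l+1)\varepsilon^2d/8}$, $\sigma_j(Z_x)\ge(1-\varepsilon)^2x_{j+2l}$ for all $j$.*

*Proof.* Each of the events $\sigma_1(G)>1+\sqrt{q/d}+t$ and $\sigma_q(G)<1-\sqrt{q/d}-t$ has probability at most $e^{-dt^2/2}$ [10]. Taking $t=3\varepsilon/4$ or $t=1$ proves part 1.

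Taking $t=\varepsilon/4$ shows that the set $\{\sigma_q\ge1-\varepsilon/2\}$ has measure at least $1/2$. If $G$ has $l+1$ singular values below $1-\varepsilon$, its Frobenius distance from this set is at least $\varepsilon\sqrt{l+1}/2$, by Mirsky's inequality. By Gaussian isoperimetry, this has probability at most $e^{-(l+1)\varepsilon^2d/8}$.

Otherwise $G$ differs in rank at most $l$ from a matrix with $\sigma_q\ge1-\varepsilon$. When this holds for both $G$ and $G'$, the matrix $Z_x$ differs in rank at most $2l$ from one whose $j$th singular value is at least $(1-\varepsilon)^2x_j$. Weyl's inequality gives part 2. ∎

**Theorem 1.** *Suppose some family is $(c,p_1,p_2)$-sensitive for a unitarily invariant norm, and let $0<\varepsilon\le1/2$. Then a mixture of bilinear hashes is $(c',p_1',p_2')$-sensitive at rank $\lfloor\varepsilon^2d/32\rfloor$, where*

$$c'=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2c,\qquad p_1'=\frac{p_1}{24+24\sqrt{2\log(8/p_1)}},\qquad p_2'=p_2+2e^{-\varepsilon^2d/8}.$$

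*Proof.* Draw $a\sim\nu$ and use the weights $a/(1+\varepsilon)^2$. Put $x=\sigma(X-Y)/(1+\varepsilon)^2$. Lemmas 2 and 3, with $l=0$, give $K(x)\le p_2'$ for far pairs and $K(x)\ge p_1/4$ for near pairs. In the latter case, the weights with $\psi_a[x]\le\log(8/p_1)$ contribute at least $p_1/8$ to $K(x)$. Now apply Lemma 1. ∎

### 3.2. Bounds on the Exponent

**Theorem 2.** *Fix $0<p<2$ and $c>1$. Let $N=\|\cdot\|_p$ and $1\le r\le d$.*

1. *For each $\varepsilon>0$ there is $C=C(p,\varepsilon)$ such that, for all $s>0$, a bilinear hash with at most $C(s+r)$ weights is $(c,p_1,e^{-s})$-sensitive at rank $r$, with*
$$\log(1/p_1)\le(1+\varepsilon)c^{-p}s+Cr.$$
2. *If $r,s\to\infty$ and $s=o(rd)$, every $(c,p_1,e^{-s})$-sensitive family at rank $r$ has*
$$\log(1/p_1)\ge(c^{-p}-o(1))s.$$

*Proof. Upper bound:* We may assume $\varepsilon<1/2$. The function $f(x)=\frac12\log(1+x^{-2/p})$ is decreasing, and $J=\int_0^\infty f$ is finite because $p<2$. Choose $B$ with $\int_{1/B}^Bf\ge(1-\varepsilon)J$. Define $\lambda$, $k$ and the weights by

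$$(1-\varepsilon)J(\lambda c^p-Br)=s,\qquad k=\lceil B\lambda c^p\rceil,\qquad a_i=(\lambda/i)^{1/p}.$$

With $y=\lambda u^p$ we have $\psi_a(u)=\sum_{i\le k}f(i/y)$. Comparison with the integral gives $\psi_a(u)\le Jy$ always, and $\psi_a(u)\ge(1-\varepsilon)Jy$ for $B\le y\le k/B$. By monotonicity,

$$\psi_a(u)\ge(1-\varepsilon)J\big(\min\{y,k/B\}-B\big)\quad\text{for all }u.$$

Sum over the at most $r$ nonzero singular values. Far pairs have $\Psi\ge s$, and near pairs have
$$\Psi\le J\lambda=c^{-p}\big(s/(1-\varepsilon)+JBr\big).$$
Apply Lemma 1, use $\log(3+3\sqrt{2\Psi})\le\varepsilon\Psi+C$, and rescale $\varepsilon$.

*Lower bound:* Fix a small $\varepsilon>0$. Put $q_2=\lfloor\varepsilon^2r/32\rfloor$, and define $u$ and $q_1\le q_2$ by

$$(1-\varepsilon)^2u\,\big((1-2\varepsilon)q_2\big)^{1/p}=c,\qquad q_1=\big\lfloor\big((1+\varepsilon)^2u\big)^{-p}\big\rfloor.$$

Lemmas 2 and 3, with $l=\lfloor\varepsilon q_2\rfloor$, give

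$$K(u\mathbf 1_{q_1})\ge p_1/4,\qquad K(u\mathbf 1_{q_2})\le e^{-s}+2e^{-\varepsilon^3q_2d/8}.$$

The last expression is eventually at most $2e^{-s}$. Since $K(u\mathbf 1_q)$ is the $q$th moment of $e^{-\psi_a(u)}$, Jensen's inequality yields $p_1/4\le(2e^{-s})^{q_1/q_2}$. Finally, $q_1/q_2\to(1-O(\varepsilon))c^{-p}$. ∎

**Corollary 1.** *Fix $0<p<2$ and $c>1$. For $n$ matrices and queries of rank $o(\log n)$, $c$-approximate near neighbor search under $\|\cdot\|_p$ takes query time $\mathrm{poly}(d)\,n^{c^{-p}+o(1)}$, with space and preprocessing time $\mathrm{poly}(d)\,n^{1+c^{-p}+o(1)}$.*

*Proof.* It remains only to evaluate $g$ quickly, which is done in Appendix C. ∎

### 3.3. Bounds on the Approximation Factor

We turn to arbitrary unitarily invariant norms. Call $M:[0,\infty)\to[0,\infty)$ a *gauge* if it vanishes exactly at 0 and has the following properties.

- **Property 1:** $M(u)/u$ is nondecreasing and $M(u)/u^2$ is nonincreasing.
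- **Property 2:** $M(u)/u^2$ is constant on $\{u>0:M(u)\le1\}$.

Gauges are continuous and strictly increasing. Let

$$m=\lceil s/d\rceil,\qquad\mathcal C_m=\{x\in\mathbb R^d:x_1=\dots=x_m\ge x_{m+1}\ge\dots\ge x_d\ge0\},$$

and define

$$\Gamma_N(s)=\sup_{\substack{\sigma\in\mathcal C_m\\N(\sigma)\le1}}\ \inf_{\substack{M\text{ a gauge}\\M[\sigma]\le s}}\ \sup\big\{N(\tau):\tau\in\mathcal C_m,\ M[\tau]\le s\big\}. \tag{5}$$

For $s\le d$, the cone $\mathcal C_m$ contains every spectrum. In that range, we cover the unit ball of $N$ by Orlicz balls $\{M[\cdot]\le s\}$, and $\Gamma_N(s)$ is the least dilation of the unit ball that contains all the balls of such a cover.

For all $s\le d^2$,

$$1\le\Gamma_N(s)\le(d/m)^{3/2}. \tag{6}$$

The left inequality follows from $\tau=\sigma$. For the right one, $M(u)=su^2/|\sigma|^2$ forces $\tau_1\le\sigma_1\sqrt{d/m}$, and $N(\mathbf 1_d)\le(d/m)N(\mathbf 1_m)$ by (2).

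**Theorem 3.** *For each $\rho\in(0,1)$ there is $C=C(\rho)$ such that the following holds for every $d$, every unitarily invariant norm $N$ on $\mathbb R^{d\times d}$, and every $C\le s\le d^2$.*

1. *There is a $(C\,\Gamma_N(s),e^{-\rho s},e^{-s})$-sensitive family. If $s\le d$, it is a mixture of bilinear hashes with at most $4s$ weights each.*
2. *Every $(c,e^{-\rho s},e^{-s})$-sensitive family has $c\ge\Gamma_N(s)/C$.*

*Proof.* The two bounds are proved in Appendices A and B. ∎

Algorithm 1 summarizes the construction, whose ingredients are specified in Appendix A. For a general norm we claim existence, not fast evaluation.

> **Algorithm 1: LSH for a unitarily invariant norm**
>
> 1. Draw a gauge $M$ from a list of $e^{O(\log^2s)}$ gauges. This guesses the shape of the near spectrum.
> 2. Choose weights $a$ with $\psi_a$ comparable to $M$, and set $h=h_a$.
> 3. If $s>d$, append to $h$ a hash that always separates pairs with large operator distance.
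> 4. Output a min-hash of $\{h(X+\delta L):L\in\mathcal L\}$, where $\mathcal L$ is a net of low-rank matrices. If $s\le d$, then $\mathcal L=\{0\}$.

Both halves of the proof use the following consequence of the triangle inequality.

**Lemma 4.** *Let $F$ be nondecreasing with $F(0)=0$, and let $b>0$. Suppose that $N(\tau)\le R$ whenever $\tau\in\mathcal C_m$ and $F[\tau]\le b$. Then every $x\in[0,R/N(\mathbf 1_m)]^d$ satisfies*
$$N(x)\le2R\,(1+F[x]/b).$$

*Proof.* Sort $x$ decreasingly and pad it with zeros. Let $q=\lfloor F[x]/b\rfloor+1$ and $\tau_j=x_{q\max\{j,m\}}$. Then $\tau\in\mathcal C_m$ and $F[\tau]\le\sum_jF(x_{qj})\le F[x]/q\le b$.

The entries of $x$ with index at least $qm$ split, by residue modulo $q$, into $q$ vectors dominated by $\tau$. The other entries split into $q$ vectors with at most $m$ entries each. All $2q$ pieces have norm at most $R$. ∎

## 4. Examples

We evaluate (5) for the standard norms.

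| Norm | Optimal approximation, up to constants |
|---|---|
| Schatten-$p$, $1\le p\le2$ | $\max\{1,d/s\}^{1/p-1/2}$ |
| Schatten-$p$, $2\le p\le\infty$ | $\min\{d,d^2/s\}^{1/2-1/p}$ |
| Ky Fan norm $\sigma_1+\dots+\sigma_k$, for $s\le d$ | $\max\{\sqrt{d/k},\sqrt{k/s}\}$ |

*Lower bounds:* Let $\sigma,\tau\in\mathcal C_m$ be multiples of $\mathbf 1_i,\mathbf 1_j$ with equal Euclidean norms. Then $M[\sigma]\le s$ implies $M[\tau]\le s$ in two cases: when $j\le i$, by Property 1, and when $j\ge i\ge s$, by Property 2. Take $(i,j)=(\lceil s\rceil,d)$ for the first row and $(d,m)$ for the second. For the third, take $(d,k)$ and $(\lceil s\rceil,k)$. Where these choices do not apply, $\Gamma_N\ge1$ suffices.

*Upper bounds:* For the first row, take $M(u)=\min\{(\lambda u)^2,(\lambda u)^p\}$ with $\lambda^p=s$. If $M[\tau]\le s$, Hölder's inequality on the entries below $1/\lambda$ gives $\|\tau\|_p^p\le1+(d/s)^{1-p/2}$.

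For the second row, take $M$ quadratic and use $\|\tau\|_p\le m^{1/p-1/2}|\tau|$ on $\mathcal C_m$.

For the third row, take $M(u)=\min\{\alpha u^2,su/2\}$ with $\alpha=\min\{k^2s/(2d),s^2/4\}$. A vector in the unit ball has $\sigma_j\le1/k$ for $j>k$, so $M[\sigma]\le s$. Conversely, $M[\tau]\le s$ gives $N(\tau)\le2+\sqrt{ks/\alpha}$.

Together, Theorems 2 and 3 reveal three regimes.

**Corollary 2.** *Fix $1\le p<2$ and $c>1$. As $s\to\infty$, the optimal LSH exponent for $\|\cdot\|_p$ on $\mathbb R^{d\times d}$ tends to*

$$1\ \text{ if }s\ll d,\qquad c^{-p}\ \text{ if }d\ll s\ll d^2,\qquad0\ \text{ if }s\gg d^2.$$

*Proof.* In the first regime $\Gamma_N(s)\to\infty$, so Theorem 3 excludes every fixed $\rho<1$, while exponent 1 is trivial. The second regime is Theorem 2 with $r=d$. In the third, consistent sampling from an $N$-ball of radius $c/2$ has $p_2=0$ and $p_1\ge\frac12(1-1/c)^{d^2}$. ∎

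## 5. Conclusions

The determinant kernel of a bilinear projection plays two roles. Evaluated on the data, it gives hashes adapted to the singular values. Evaluated on frequencies, it constrains every hash family. Together these determine the best LSH approximation for all unitarily invariant norms, up to constants, and the exact exponent for Schatten-$p$ norms with $p<2$ when $d\ll s\ll d^2$. The lower bounds concern data-independent hashing and do not apply to general data structures.

## References

1. I. Aharoni, B. Maurey, B. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 1985.
2. D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*, 1981.
3. A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.
4. A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.
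5. A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. *STOC*, 2018.
6. A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, E. Waingarten. Hölder homeomorphisms and approximate nearest neighbors. *FOCS*, 2018.
7. J. Bretagnolle, D. Dacunha-Castelle. Application de l'étude de certaines formes linéaires aléatoires au plongement d'espaces de Banach dans des espaces $L^p$. *Ann. Sci. ENS*, 1969.
8. A. Broder. On the resemblance and containment of documents. *SEQUENCES*, 1997.
9. Yu. Brudnyi, N. Krugljak. *Interpolation Functors and Interpolation Spaces*. North-Holland, 1991.
10. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
11. Y. Gong, S. Kumar, H. Rowley, S. Lazebnik. Learning binary codes for high-dimensional data using bilinear projections. *CVPR*, 2013.
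12. P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.
13. S. Kim, S. Choi. Bilinear random projections for locality-sensitive binary codes. *CVPR*, 2015.
14. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
15. D. Kush, A. Nikolov, H. Tang. Near neighbor search via efficient average distortion embeddings. *SoCG*, 2021.
16. R. LePage, M. Woodroofe, J. Zinn. Convergence to a stable distribution via order statistics. *Ann. Probab.*, 1981.
17. H. Nguyen. Approximate nearest neighbor search in $\ell_p$. arXiv, 2013.
18. R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM Trans. Comput. Theory*, 2014.
19. G. Olshanski, A. Vershik. Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. *Amer. Math. Soc. Transl.*, 1996.

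## A. Upper Bound on the Approximation Factor

Write $\Gamma=\Gamma_N(s)$, and note that $s/m\ge1$. We first convert a gauge into weights, using the usual discretization of quasi-concave functions [9].

**Lemma 5.** *Let $M$ be a gauge with $M(T)\ge1$. There are at most $4M(T)$ weights such that $M/6\le\psi_a\le9M$ on $[0,T]$, and $\psi_a(u)\ge M(T)\log(u/T)$ for $u\ge T$.*

*Proof.* Let $Q(u)=M(u)/u^2$ and $M(w)=1$. Put $u_0=T$. For each $i\ge1$ with $2^iQ(T)\le Q(w)$, choose $u_i\in[w,T]$ with $Q(u_i)=2^iQ(T)$. Property 1 gives $u_{i+1}\le u_i/2$ and $M(u_{i+1})\le M(u_i)/2$.

Use the weight $1/u_i$ exactly $\lceil M(u_i)\rceil\le2M(u_i)$ times. The count follows, and the weights $1/T$ give the bound for $u\ge T$.

For $0<u\le T$, let $l$ be the last index with $u_l\ge u$. Then $Q(u)/2\le Q(u_l)\le Q(u)$, where Property 2 is used if $l$ is the final index. The weights $1/u_l$ alone give
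$$\psi_a(u)\ge\tfrac{\log2}{2}Q(u_l)u^2\ge M(u)/6.$$
In the other direction, use $\log(1+x^2)\le\min\{x^2,2\sqrt x\}$, and $M(u_i)\le M(u)u_i/u$ for $i>l$:

$$\psi_a(u)\le\sum_{i\le l}Q(u_i)u^2+2M(u)\sum_{i>l}\sqrt{u_i/u}\le9M(u).\qquad∎$$

**Lemma 6.** *Let $M$ be a gauge such that $N(\tau)\le2\Gamma$ whenever $\tau\in\mathcal C_m$ and $M[\tau]\le s$. Define $T$ by $M(T)=s/m$. There is a family $h^M$ whose collision probability at difference $Z$ is*

- *at most $e^{-3s}$ if $N(Z)\ge1600\,\Gamma$;*
- *at least $\exp\big(-C_0(1+M[\sigma(Z)])\big)$ if $\|Z\|\le T$, where $C_0$ is absolute.*

*Proof.* Take $a$ from Lemma 5. If $m=1$, let $h^M=h_a$. If $m\ge2$, concatenate $h_a$ with an independent hash $g'$. This is consistent sampling for a matrix with $\mathcal N(0,T^2/d)$ entries, conditioned to have operator norm at most $10T$.

*Far pairs:* Suppose $\|Z\|>21T$. If $m\ge2$, then $g'$ never collides. If $m=1$, then $\Psi\ge s\log21>3s$.

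Otherwise $x=\sigma(Z)/21$ lies in $[0,T]^d$. Since $M[T\mathbf 1_m]=s$, we have $T\le2\Gamma/N(\mathbf 1_m)$. Lemma 4 then gives $76\Gamma\le N(x)\le4\Gamma(1+M[x]/s)$, so $\Psi\ge M[x]/6\ge3s$. Lemma 1 completes this case.

*Near pairs:* Let $S=M[\sigma(Z)]$. Then $\Psi\le9S$, so Lemma 1 handles $h_a$.

For $g'$, put $y=\sqrt d\,\|Z\|_2/T$. Property 1 and $s/m\ge d/2$ give $y^2\le dS/M(T)\le2S$. Let $\gamma$ be the unconditioned Gaussian density. The overlap in (1) is at least

$$\int_{\|z\|\le9T}\min_\pm\gamma(z\pm Z/2)\,dz=e^{-y^2/8}\,\mathbb E\big[e^{-y|\zeta|/2};\ \|z\|\le9T\big]\ge\tfrac12e^{-y^2/8-y}.$$

Here $z\sim\gamma$, and $\zeta$ is its standardized component along $Z$. The last step uses $\mathbb P[|\zeta|\le2,\ \|z\|\le9T]\ge1/2$. ∎

**Proof of Theorem 3, part 1.**

*Step 1: a short list of gauges.* Put $t=1/N(\mathbf 1_m)$, $k=\min\{d,\lceil s\rceil\}$, and

$$\mathcal S=\{\sigma\in\mathcal C_m:\sigma_1=t,\ N(\sigma)\le2\}.$$

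Classify $\sigma\in\mathcal S$ by how many of its first $k$ entries lie in each interval $(2^{-i-1}t,2^{-i}t]$, for $0\le i\le\log_2k$. There are at most $(k+1)^{1+\log_2k}=e^{O(\log^2s)}$ classes.

In each class, choose $\sigma^*$ whose tail $(\sigma_j^*)_{j>k}$ has Euclidean norm at least half the supremum over the class. By (5), some gauge $M$ satisfies the hypothesis of Lemma 6 and has $M[\sigma^*/2]\le s$. In particular, $t/2\le T$. We claim that every $\sigma$ in the class satisfies

$$M[\sigma/4]\le2s. \tag{7}$$

For $j\le k$, either $\sigma_j\le2\sigma_j^*$ or $\sigma_j\le t/k$. Entries of the second kind contribute at most $kM(t/(2k))\le M(t/2)\le s$ in total.

For $j>k$, we have $M(\sigma_j^*/2)\le s/j\le1$. These entries lie where $M(u)/u^2$ is maximal, so the choice of $\sigma^*$ gives $\sum_{j>k}M(\sigma_j/4)\le\sum_{j>k}M(\sigma_j^*/2)$. This proves (7).

*Step 2: a net for the leading part.* Let $\varepsilon\in(0,1)$ be chosen below. Put $m'=\lfloor\varepsilon s/d\rfloor<m$ and $\theta=1/N(\mathbf 1_{m'+1})$. By (2), $\theta\le mt/(m'+1)\le2t/\varepsilon$.

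We claim that $\{L:\operatorname{rank}L\le m',\ N(L)\le1\}$ contains an operator-norm $\theta$-net $\mathcal L$ with $0\in\mathcal L$ and $|\mathcal L|\le e^{O(m'd)}$. For $m'=0$, take $\mathcal L=\{0\}$.

For $m'\ge1$, split the singular value decomposition of $L$ into blocks with indices in $(2^{-i-1}m',2^{-i}m']$. Block $i$ has rank at most $2^{-i}m'$, and its operator norm is at most $2^{i+2}\theta$ by (2).

A contraction of rank at most $q$ has the form $PQ^\top$ with $d\times q$ contractions $P,Q$. By the volume bound, such matrices have an $\alpha$-net of size $(6/\alpha)^{2qd}$. Use $\alpha=2^{-2i-4}$ for block $i$. The total error is at most $\theta/2$, and the logarithm of the total size is $O(m'd)\sum_i(i+1)2^{-i}=O(m'd)$. Moving the net points into the set at most doubles the error. Adding $0$ proves the claim.

Fix $\varepsilon=\varepsilon(\rho)$ so that $|\mathcal L|\le e^{\rho s/4}$.

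*Step 3: the hash.* Put $\beta=\min\{1,\rho/(16C_0)\}$ and $\delta=\beta\varepsilon/16$. Draw a class uniformly, with gauge $M$. Draw $h^M$, and give its values independent uniform labels. Hash $X$ to the element of least label in $\{h^M(X+\delta L):L\in\mathcal L\}$.

If $N(X-Y)\ge1600\Gamma+2$, the sets for $X$ and $Y$ meet with probability at most $|\mathcal L|^2e^{-3s}\le e^{-s}$.

Now let $X-Y=\delta\Delta$ with $N(\Delta)\le1$. Since $\sigma_m(\Delta)\le t$, the vector
$$\sigma=(t,\dots,t,\sigma_{m+1}(\Delta),\dots,\sigma_d(\Delta))$$
lies in $\mathcal S$. Suppose its class is drawn. Choose $L\in\mathcal L$ within $\theta$ of the rank-$m'$ truncation of $\Delta$, and put $Z=\delta(\Delta-L)$. Then

$$\|Z\|\le2\delta\theta\le\beta t/4\le T,\qquad\sigma_{j+m'}(Z)\le\delta\sigma_j(\Delta).$$

Use the first bound for the leading $m+m'\le2m$ singular values and the second for the rest. Property 1 and (7) give $M[\sigma(Z)]\le2\beta M[\sigma/4]\le4\beta s$.

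By Lemma 6, $h^M(X)=h^M(Y+\delta L)$ with probability at least $e^{-C_0-\rho s/4}$. In that event the two sets meet, and their least elements agree with probability at least $1/(2|\mathcal L|)$. The collision probability is therefore at least $e^{-\rho s/2-O(\log^2s)}$, which exceeds $e^{-\rho s}$ for large $s$.

Rescaling by $\delta$ gives $c=(1600\Gamma+2)/\delta\le C\Gamma$. If $s\le d$, then $m=1$ and $m'=0$, so the family is a mixture of hashes $h_a$ with at most $4s$ weights. ∎

## B. Lower Bound on the Approximation Factor

**Proof of Theorem 3, part 2.** Take a $(c,e^{-\rho s},e^{-s})$-sensitive family, so that $c\ge1$. Let $\nu$ and $K$ be as in Lemma 2 with $r=d$. If $m>d/128^2$, the claim follows from (6). We may therefore assume $128m\le q:=\lfloor d/128\rfloor$.

Fix $\sigma\in\mathcal C_m$ with $N(\sigma)\le1$. We extract from $\nu$ a gauge for $\sigma$.

*Step 1: a separating function.* Put

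$$k=\min\{d,\lfloor s\rfloor\},\qquad u_1=1/N(\mathbf 1_k),\qquad\sigma^+=\max\{\sigma,u_1\mathbf 1_k\}\ \text{(entrywise)}.$$

Since $N(\sigma^+)\le2$, Lemmas 2 and 3 give $K(\sigma^+/18)\ge e^{-\rho s}/4$. So for large $s$, the set $A=\{a:\psi_a[\sigma^+/18]\le s\}$ has
$$\nu(A)\ge e^{-\rho s}/4-e^{-s}\ge e^{-\rho s}/8.$$
Define

$$F(u)=\mathbb E_\nu[\psi_a(u/18)\mid A].$$

Then $F[\sigma^+]\le s$, $F$ is nondecreasing, and $F(u)/u^2$ is nonincreasing. In particular, $F$ is finite and continuous on $(0,\infty)$.

With $R=18\cdot2048\,c$ and $\eta=(1-\rho)/256$, we claim

$$\tau\in\mathcal C_m,\ N(\tau)\ge R\ \Longrightarrow\ F[\tau]>\eta s. \tag{8}$$

Let $\tau'_j=\tau_{\lceil j/128\rceil}$ for $j\le q$. By (2), $N(\tau')\ge N(\tau)/256$. The first $128m$ entries of $\tau'$ are equal, so deleting the first $64m$ leaves at least half of its norm. Lemma 3, with $\varepsilon=1/2$ and $l=32m$, then gives $N(Z_{\tau'/18})\ge c$ except with probability $2e^{-md}\le2e^{-s}$. By Lemma 2 and Jensen's inequality,

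$$3e^{-s}\ge K(\tau'/18)\ge\nu(A)e^{-F[\tau']}\ge\tfrac18e^{-\rho s-128F[\tau]}.$$

This proves (8) for large $s$.

Put $t=R/N(\mathbf 1_m)$. Then $\sigma_1\le t$, and (8) gives $F(t)>\eta s/m$.

*Step 2: behavior near zero.* If $s>d$, put $u_0=u_1$. If $s\le d$, choose $u_0\ge u_1$ with

$$\sum_j\min\{1,(\sigma_j^+/u_0)^2\}=s/2. \tag{9}$$

This is possible because the sum is at least $k\ge s/2$ at $u_1$. For $a\in A$, the inequality $\psi_a(u/18)\ge\psi_a(u_0/18)\min\{1,u^2/u_0^2\}$ then gives $\psi_a(u_0/18)\le2$. Hence $\sum_i(a_iu_0/18)^2\le e^4$, and

$$F(u)\le28u^2/u_0^2\quad\text{for all }u,\text{ when }s\le d. \tag{10}$$

In both cases, (2) gives $\sum_{j\le k}\sigma_j\le ku_1\le su_0$, and $\sigma_j\le u_0$ for $j>k$.

*Step 3: the gauge.* Let $\varphi(v)=F(v)/v+1/u_0$ for $0<v\le t$, and $\varphi(v)=\varphi(t)$ for $v>t$. Set

$$M_1(u)=u\min_{v\ge u}\varphi(v).$$

Since $\varphi(\lambda v)\le\lambda\varphi(v)$ for $\lambda\ge1$, the function $M_1$ has Property 1. Also $M_1(u)\ge u/u_0$ everywhere, and $M_1(u)\le F(u)+u/u_0$ on $[0,t]$.

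Let $M_1(w)=1$. Define $M(u)=u^2/w^2$ for $u\le w$, and $M(u)=M_1(u)$ for $u\ge w$. Then $M$ is a gauge and $M\le M_1$.

When $s\le d$, (10) gives $M_1(u)\le28u^2/u_0^2+u/u_0$ for all $u$. In that case $u_0/6\le w\le u_0$.

The first $k$ entries of $\sigma$ contribute at most $F[\sigma]+s\le2s$ to $M[\sigma]$. Further entries exist only when $s\le d$. By (9) they contribute at most $36\sum_{j>k}\sigma_j^2/u_0^2\le18s$. Hence

$$M[\sigma/20]\le M[\sigma]/20\le s. \tag{11}$$

*Step 4: its ball is small.* Let $\tau\in\mathcal C_m$ with $M[\tau]\le s$. Then $M_1(\tau_1)\le\max\{1,M(\tau_1)\}\le s/m$. For $u\ge t$ we have $M_1(u)\ge uF(t)/t>u\eta s/(mt)$. Therefore $\tau_1\le t/\eta$.

Let $H=\min\{F,M_1\}$. We claim $H[\tau]\le28s$. On $[w,\infty)$ we have $H\le M$. If $s\le d$, then $H\le28M$ on $[0,w]$, by (10). If $s>d$, then $H\le1$ on $[0,w]$, and those entries contribute at most $d<s$. This proves the claim.

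Put $x=\eta\tau\in[0,t]^d$. For each $j$ there is a random $y_j\in[0,t]$ with $\mathbb Ey_j=x_j$ and $\mathbb EF(y_j)\le H(x_j)$:

- If $F(x_j)\le M_1(x_j)$, take $y_j=x_j$.
- Otherwise let $v_j$ minimize $\varphi$ on $[x_j,t]$. Take $y_j=v_j$ with probability $x_j/v_j$, and $y_j=0$ with the remaining probability.

By convexity of $N$, (8) and Lemma 4,

$$\eta N(\tau)\le\mathbb EN(y)\le2R\Big(1+\frac{H[\tau]}{\eta s}\Big)\le\frac{58R}{\eta}.$$

By (11), the gauge $M(\cdot/20)$ is admissible for $\sigma$ in (5), and we have shown that its inner supremum is at most $1160R/\eta^2$. Since $\sigma$ was arbitrary, $\Gamma_N(s)\le C(\rho)\,c$. ∎

## C. Fast Evaluation

**Proof of Corollary 1.** We count arithmetic operations on reals. Let $s=\log n$ and $\ell=\lceil s^{2/3}\rceil$. Replace $g$ by the concatenation of $\ell$ independent copies of the hash of Andoni and Indyk [3].

Each copy projects to $\mathbb R^\ell$ by a matrix with $\mathcal N(0,1/\ell)$ entries, and then performs consistent sampling from a ball of radius $\ell/2$. With randomly shifted grids of balls, as in [3], the sampling takes time and space $\ell^{O(\ell)}\log n=n^{o(1)}$. It leaves a given point unassigned with probability at most $n^{-10}$.

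Two such balls at distance $x\le\ell/2$ have overlap between $\ell^{-O(1)}(1-x^2/\ell^2)^{\ell/2}$ and $(1-x^2/\ell^2)^{\ell/2}$. Indeed, their intersection lies in a ball of radius $\frac12\sqrt{\ell^2-x^2}$, and it contains a double cone of half-height at least $\ell/4$ over the equatorial disk of that ball.

The projection preserves a distance $t$ within $1\pm\ell^{-1/8}$, except with probability $e^{-\Omega(\sqrt s)}$. For $t^2\le8s$ we have $t^2/\ell=O(s^{1/3})$, so this exception is negligible. Thus one copy collides with probability $\exp(-t^2/(2\ell)\pm o(s/\ell))$, and all copies collide with probability $e^{-t^2/2\pm o(s)}$, uniformly in this range. The collision probability is also nonincreasing in $t$.

Now repeat the proof of Lemma 1. The upper bound becomes $e^{o(s)}(e^{-\Psi}+e^{-4s})$. For $\Psi\le2s$ the lower bound becomes $e^{-\Psi-o(s)}$, because $t^2\le4\Psi$ has tilted probability at least $1/2$.

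Use the weights of Theorem 2 with $r=o(s)$, letting $\varepsilon\to0$ slowly. Then $p_2\le n^{-1+o(1)}$ and $p_1\ge n^{-c^{-p}-o(1)}$. So $n^{c^{-p}+o(1)}$ tables find a near item with constant probability, and each table returns $n^{o(1)}$ far items in expectation. ∎
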